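# Projection-Cost Preserving Samples of Optimal Size at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many reweighted columns of a matrix are needed, in the worst case, to estimate the cost of a rank $k$ projection that is chosen independently of the sample. For relative error $\epsilon\le 1/2$ and failure probability $e^{-L}\le 1/2$, the answer is

$$\Theta\left(\min\left\{\frac{k}{\epsilon^2},\ \ \frac{k\sqrt L}{\epsilon},\ \ k^2+\frac{\sqrt{kL}}{\epsilon}\right\}\right).$$

Ridge leverage score sampling uses $O(k\log k/\epsilon^2)$ columns and handles all projections at once. Our bound identifies the confidence levels at which the quadratic dependence on $1/\epsilon$ is necessary. At constant confidence $O(k/\epsilon)$ columns suffice, and $O(\sqrt k/\epsilon)$ suffice once $\epsilon\le k^{-3/2}$. The lower bound holds even if weights may be negative.

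The upper bound comes from a single unbiased sampler, which is optimal at all confidence levels together. At constant confidence we also give a single-pass algorithm that stores $O(\frac k\epsilon\log^{2/3}\frac k\epsilon)$ weighted columns, regardless of the length of the stream.

## 1 Introduction

Principal component analysis, sparse PCA and $k$-means clustering share an objective. Given $A\in\mathbb R^{n\times d}$ with columns $a_1,\dots,a_d$, each measures a rank $k$ orthogonal projection $X$ by

$$\mathrm{cost}(X)=\|A-XA\|_F^2=\sum_i \mathrm{cost}_i(X),\qquad \mathrm{cost}_i(X)=\|a_i-Xa_i\|_2^2 .$$

A column sample replaces this sum with $\mathrm{cost}_w(X)=\sum_i w_i\,\mathrm{cost}_i(X)$ for a sparse weight vector $w\ge0$. The aim is

$$|\mathrm{cost}_w(X)-\mathrm{cost}(X)|\le\epsilon\cdot \mathrm{cost}(X).\tag{1}$$

Cohen, Musco and Musco [CMM17] showed that $O(k\log k/\epsilon^2)$ columns drawn by ridge leverage scores satisfy (1) for all $X$. They used the monotonicity of these scores to find such samples in input sparsity time and in a stream. Slower deterministic methods need only $O(k/\epsilon^2)$ columns [CEM+15, CNW16].

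The same scores solve column subset selection with $O(k\log k+k/\epsilon)$ columns. That guarantee concerns only the span of the sample and does not let us evaluate costs. We ask whether a sample this small can also estimate costs, and how reliably.

### 1.1 Our Contributions

Let $s^*(k,\epsilon,\delta)$ be the least $s$ with the following property. For every $A$, of any dimensions, there is a random $w\geq 0$ with at most $s$ nonzero entries such that each fixed rank $k$ projection satisfies (1) with probability at least $1-\delta$. Write $L=\ln(1/\delta)$.

We allow $\delta=0$ and $L=\infty$. Since the projections have a countable dense subset, that case is the usual guarantee for all $X$ at once.

**Theorem 1 (Optimal Sample Size).** *For all $k\ge1$, $\epsilon\in(0,1/2]$ and $\delta\in[0,1/2]$,*

$$s^*(k,\epsilon,\delta)=\Theta\left(\min\left\{\frac{k}{\epsilon^2},\ \frac{k\sqrt L}{\epsilon},\ k^2+\frac{\sqrt{kL}}{\epsilon}\right\}\right),\tag{2}$$

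*with absolute implied constants. The lower bound also holds for signed weights.*

For constant $\delta>0$ there are three regimes.

| Accuracy | Optimal number of columns |
|---|---|
| $\epsilon\ge 1/k$ | $\Theta(k/\epsilon)$ |
| $k^{-3/2}\le\epsilon\le 1/k$ | $\Theta(k^2)$ |
| $\epsilon\le k^{-3/2}$ | $\Theta(\sqrt k/\epsilon)$ |

Thus, near $k^2$ columns, enlarging the sample by a constant factor reduces the best possible error by a factor of order $\sqrt k$.

One distribution attains all three terms of (2), and it also solves column subset selection. Below, $A_k$ is a best rank $k$ approximation to $A$.

**Theorem 2 (One Sampler for All Guarantees).** *There are absolute constants $C_0,C_1,c_0>0$ such that, for every $A$, $k$ and integer $s\ge C_0k$, there is a random $w\ge0$ with at most $s$ nonzero entries, with $\mathbb E w_i=1$ for all $i$, and with the following properties.*

*(a) For each fixed rank $k$ projection and each $\epsilon>0$, (1) fails with probability at most $2e^{-c_0\epsilon^2s^2/k^2}$. If $s\ge C_0k^2$, this improves to $2e^{-c_0\epsilon^2s^2/k}$.*

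*(b) With probability one, (1) holds for all rank $k$ projections with $\epsilon=C_1\sqrt{k/s}$.*

*(c) If $\Pi$ projects onto the span of the retained columns, then $\mathbb E\|A-\Pi A_k\|_F^2\le(1+C_1k/s)\|A-A_k\|_F^2$.*

The middle term of (2) is nearly attainable in a stream.

**Theorem 3 (Streaming).** *Let $\epsilon\le1/2$ and $e^{-1/\epsilon^2}\le\delta\le1/2$. There is a single-pass algorithm that stores $O\big(\frac{k\sqrt L}{\epsilon}\log^{2/3}\frac k\epsilon\big)$ weighted columns and has the following guarantee. For each stream and each rank $k$ projection fixed in advance, its output satisfies (1) with probability at least $1-\delta$.*

These are bounds on the number of columns. We work in exact real arithmetic and do not optimize running time.

### 1.2 Why Fixed Projections?

**Candidate solutions often come from elsewhere.** Suppose we must compare $K$ clusterings or subspaces that were produced without looking at the sample. By a union bound, $O(k\sqrt{\log (2K)}/\epsilon)$ columns evaluate all of them with constant probability. The sampler does not need to know the candidates.

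**Some constraint sets are small.** The same reasoning covers certain infinite families. For sparse PCA on at most $r$ coordinates, $O(k\sqrt{r^2+r\log n}/\epsilon)$ columns preserve the cost of every feasible solution (Corollary 8). One can then optimize over the sample.

**The analogous relaxation helps for graphs.** A fixed Laplacian quadratic form can be estimated from a subgraph with $n\,\mathrm{polylog}(n)/\epsilon$ edges [CGP+18, LWZ25], in a line of work begun in [ACK+16]. Those constructions use expander decompositions. Theorem 2 assumes no graph structure and no bound on the rank of $A$.

### 1.3 Techniques and Paper Layout

**Sampling Bounds (Sections 2, 3):** We write each column's cost as an inner product between a query vector and a feature vector, where the length of the feature is at most the column's ridge leverage score. Outside a fixed subspace of dimension $O(k^2)$, the bound on the query's length improves by a factor $\sqrt k$. This explains the third term of (2). We then discard columns in rounds. In each round one randomized convex program controls both the spectral error and the error in each fixed direction.

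**Lower Bounds (Section 4):** Two explicit matrices suffice. They are the unsigned incidence matrices of disjoint stars and of disjoint complete bipartite graphs. On a random query, the missing columns cause fluctuations that the retained columns cannot cancel.

**Application to Streaming (Section 5):** Repeated compression accumulates variance. We use score monotonicity to choose compression steps whose variance can be charged to an entropy potential. The range of this potential depends on the buffer size and not on $d$.

## 2 Technical Background

### 2.1 Ridge Leverage Scores

Let $M=AA^T$, $T=\|A-A_k\|_F^2$ and $\lambda=T/k$. Every rank $k$ projection has $\mathrm{cost}(X)\ge T$. Define

$$G=(M+\lambda I)^{1/2},\qquad b_i=G^+a_i,\qquad \tau_i=\|b_i\|_2^2 .$$

The $\tau_i$ are the ridge leverage scores of [CMM17]. We have $a_i=Gb_i$ and

$$\sum_i b_ib_i^T\preceq I,\qquad \sum_i\tau_i=\mathrm{tr}\big(M(M+\lambda I)^+\big)\le 2k.\tag{3}$$

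For the last bound, the top $k$ eigenvalues of $M$ contribute at most $k$. The others contribute at most $T/\lambda=k$, or nothing if $T=0$.

### 2.2 Existing Approaches

Truncated SVD and Frequent Directions preserve projection costs, up to an additive constant, with $O(k/\epsilon)$ vectors [CEM+15, GLPW16]. These vectors are not columns of $A$. For column samples, the best dimension-independent bound we know of is $O(k/\epsilon^2)$, even for a fixed query. Work on streaming samples, including the recent [WWXZ26], treats the guarantee for all projections at once. We do not claim the endpoint $\delta=0$ of Theorem 1 as new.

Discrepancy methods are known to improve on independent sampling for coresets [KL19], kernel averages [DM22] and experimental design [HSSZ24]. We use the same principle, with ridge leverage scores turning additive error into relative error.

Our rounding step builds on Rothvoss's projection of a Gaussian onto a convex body [Rot17], its use for sparsification by Reis and Rothvoss [RR20], and the barrier method [BSS12]. Restricting each update to a subspace, in order to obtain further guarantees, appears in [LWZ25]. The relation between the divergence of a projection and the dimension of a face is familiar in statistics [MW00].

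Our star instance resembles the clustering coreset lower bound of [CLSS22]. Disjoint bipartite blocks appear in lower bounds for cut sketches [ACK+16].

### 2.3 Probabilistic Tools

We use two standard facts about $g\sim\mathcal N(0,\sigma^2I)$.

- *Concentration.* If $f$ is $\ell$-Lipschitz and $\mathbb Ef(g)=0$, then $\mathbb Ee^{f(g)}\le e^{\sigma^2\ell^2/2}$.
- *Integration by parts.* A Lipschitz map $x:\mathbb R^m\to\mathbb R^m$ with Jacobian $Dx$ satisfies $\mathbb E\langle g,x(g)\rangle=\sigma^2\,\mathbb E\,\mathrm{tr}\,Dx(g)$.

Section 5 also uses the following result.

**Theorem 4 (Gram–Schmidt Walk [BDGL18]).** *Given vectors $v_1,\dots,v_N$ of Euclidean norm at most $1$, one can sample $x\in\{-1,1\}^N$ so that $\mathbb E\exp\langle\theta,\sum_ix_iv_i\rangle\le e^{20\|\theta\|^2}$ for every $\theta$.*

## 3 Core Sampling Results

### 3.1 Costs as Inner Products

We use the head/tail split of [CMM17]. Let $P$ project onto the eigenvectors of $M$ with eigenvalue greater than $\lambda$, and let $P'=I-P$. The eigenvalues after the first $k$ sum to $k\lambda$, so $\mathrm{rank}(P)\le2k$.

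Set $t_i=\|P'a_i\|^2/\lambda$. If $\lambda=0$, then $P'a_i=0$ and we set $t_i=0$. Consider the Euclidean space of pairs (symmetric matrix, scalar), with the Frobenius inner product on matrices. Define

$$\phi_i=\tfrac13\,(b_ib_i^T,\ t_i),\qquad z_X=3\,\big(G(P-X)G,\ \lambda\big),\qquad \mathcal U=\{(Z,0):Z=PZP\}.$$

Note that $\dim\mathcal U\le3k^2$.

**Lemma 5.** *For every $i$ and every rank $k$ projection $X$:*

1. *$\mathrm{cost}_i(X)=\langle z_X,\phi_i\rangle$ and $\|\phi_i\|\le\tau_i$.*
2. *$\|z_X\|\le13\,\mathrm{cost}(X)$. The component of $z_X$ orthogonal to $\mathcal U$ has norm at most $13\,\mathrm{cost}(X)/\sqrt k$.*
3. *The nuclear norm of $G(P-X)G$ is at most $8\,\mathrm{cost}(X)$.*

*Proof.* The inner product equals $a_i^T(P-X)a_i+a_i^TP'a_i=\mathrm{cost}_i(X)$. Since $\|P'G\|_2^2\le2\lambda$, we have $t_i\le2\tau_i$. Hence $\|\phi_i\|\le\sqrt5\,\tau_i/3\le\tau_i$.

Write $Y=I-X$ and $c=\mathrm{cost}(X)=\mathrm{tr}(YM)$, so that $\lambda\le c/k$. Because $PG^2P\preceq2M$, we have $\|YPG\|_F^2\le2c$. Split $G(P-X)G$ into blocks along $P$ and $P'$, which commute with $G$.

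- The head block $GPYPG$ is positive semidefinite with trace at most $2c$.
- The cross block $GPYP'G=-GPXP'G$ has rank at most $k$. Its squared Frobenius norm is at most $2c\cdot2\lambda\le4c^2/k$. The other cross block is its transpose.
- The tail block $-GP'XP'G$ has rank at most $k$. Its squared Frobenius norm is at most $k(2\lambda)^2\le4c^2/k$.

Each of the four blocks has nuclear norm at most $2c$, which proves part 3. Since $\lambda^2\le c^2/k$, the component of $z_X$ orthogonal to $\mathcal U$ has squared norm at most $9\cdot13c^2/k$. Finally, $\|z_X\|^2\le9(4+13)c^2\le(13c)^2$. ∎

### 3.2 One Round of Rounding

**Lemma 6.** *Let $v_1,\dots,v_m$ satisfy $\sum_i v_iv_i^T\preceq I$ and $\sum_i\|v_i\|^2\le k$. Let $H\subseteq\mathbb R^m$ be a subspace of codimension at most $m/8$ on which $\sum_ix_i=0$. There is a symmetrically distributed random $x\in H\cap[-1,1]^m$ such that:*

1. *With probability one, at least $m/4$ coordinates equal $-1$.*
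2. *With probability one, $\|\sum_ix_iv_iv_i^T\|_2\le648\sqrt{k/m}$.*
3. *$\mathbb Ee^{\langle\theta,x\rangle}\le e^{36^2\|\theta\|^2}$ for all $\theta$.*

*Proof.* Let $\Delta(x)=\sum_ix_iv_iv_i^T$, $\eta=648\sqrt{k/m}$ and $\mu=36m/k$. Define

$$B(x)=-\mu\ln\det\big(I-\Delta(x)/\eta\big)-\mu\ln\det\big(I+\Delta(x)/\eta\big)$$

when $\|\Delta(x)\|_2<\eta$, and $B(x)=\infty$ otherwise. Draw $g\sim\mathcal N(0,36^2I)$ and set

$$x(g)=\operatorname*{arg\,min}_{x\in H\cap[-1,1]^m}\ \tfrac12\|x-g\|^2+B(x).\tag{4}$$

This is the proximal map of an even, closed, convex function, so it is odd and 1-Lipschitz. Its value always satisfies part 2.

Call coordinate $i$ *tight* if $|x_i(g)|=1$, and let

$$F=\{y\in H:\ y_i=0\text{ for all tight }i\}.$$

We will show that $F$ has small expected dimension.

**The barrier has little curvature.** At $x=x(g)$, put $Q=\nabla^2B(x)\succeq0$, $R_\pm=(I\mp\Delta(x)/\eta)^{-1}$ and $W=R_++R_--2I\succeq0$. Differentiation gives

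$$\langle\nabla B(x),x\rangle=\mu\,\mathrm{tr}\,W,\qquad Q_{ii}=\frac{\mu}{\eta^2}\Big[(v_i^TR_+v_i)^2+(v_i^TR_-v_i)^2\Big].$$

Moving from $x$ toward $0$ is feasible in (4), so optimality gives $\langle x-g+\nabla B(x),x\rangle\le0$. Thus $\mu\,\mathrm{tr}\,W\le\langle g,x\rangle\le\|g\|_1$. Since $\mathbb E\|g\|_1\le36m$, we obtain $\mathbb E\,\mathrm{tr}\,W\le k$. Therefore

$$\mathbb E\sum_i\sqrt{Q_{ii}}\le\frac{\sqrt\mu}{\eta}\,\mathbb E\sum_iv_i^T(2I+W)v_i\le\frac{\sqrt\mu}{\eta}\,(2k+\mathbb E\,\mathrm{tr}\,W)\le\frac m{36}.\tag{5}$$

**The Jacobian detects free coordinates.** Partition $\mathbb R^m$ into finitely many measurable pieces, according to the set of tight coordinates of $x(g)$ and their signs. On one piece, $F$ is fixed and $x(g)$ stays in a fixed translate of $F$. Optimality along $F$ gives

$$\Pi_F\big(x(g)-g+\nabla B(x(g))\big)=0,$$

where $\Pi_F$ is the orthogonal projection onto $F$.

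A locally Lipschitz function has derivative zero almost everywhere on each of its level sets. So, almost everywhere on the piece, $Dx$ has range in $F$ and $\Pi_F(I+Q)Dx=\Pi_F$. Writing $Q_F$ for the compression of $Q$ to $F$, we conclude that

$$\mathrm{tr}\,Dx=\mathrm{tr}\,(I_F+Q_F)^{-1}.$$

Let $J=\{i:Q_{ii}>1\}$ and $F'=\{y\in F:y_i=0\text{ for }i\in J\}$. The matrix $(I_F+Q_F)^{-1}$ dominates both $0$ and $I_F-Q_F$. Summing its quadratic form over an orthonormal basis of $F'$ yields

$$\mathrm{tr}\,Dx\ge\dim F-|J|-\sum_{i\notin J}Q_{ii}\ge\dim F-\sum_i\sqrt{Q_{ii}}.\tag{6}$$

Integration by parts gives $\mathbb E\,\mathrm{tr}\,Dx=\mathbb E\langle g,x\rangle/36^2\le m/36$. With (5) and (6), this shows $\mathbb E\dim F\le m/18$.

**Conditioning.** The event $\mathcal E=\{\dim F\le m/8\}$ has probability at least $1/2$ and is invariant under $g\mapsto-g$. We output $x(g)$ conditioned on $\mathcal E$.

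The number of coordinates that are not tight is at most $\dim F+\mathrm{codim}\,H\le m/4$. Since $\sum_ix_i=0$, at most $m/2$ coordinates equal $+1$. This proves part 1.

Before conditioning, Gaussian concentration gives $\mathbb E\cosh\langle\theta,x\rangle\le u$, where $u=e^{36^2\|\theta\|^2/2}$. By symmetry, and because $\cosh\ge1$,

$$\mathbb E[e^{\langle\theta,x\rangle}\mid\mathcal E]=1+\mathbb E[\cosh\langle\theta,x\rangle-1\mid\mathcal E]\le1+2(u-1)\le u^2.$$

This proves part 3. ∎

### 3.3 The Sampler

The quantities $b_i,\tau_i,t_i,\phi_i$ are computed once, from $A$.

> **Algorithm 1.** Start with $w=\mathbf 1$. While $w$ has $N>s$ nonzero entries:
>
> 1. Let $S$ consist of the $m=\lceil N/2\rceil$ indices in the support with the smallest values of $w_i\tau_i$. Let $\Phi$ have columns $w_i\phi_i$ for $i\in S$.
> 2. Let $H$ consist of the $x\in\mathbb R^S$ that are orthogonal to all right singular vectors of $\Phi$ with singular value above $16k/N$, and that satisfy $\sum x_i=\sum x_iw_i\tau_i=\sum x_iw_it_i=0$. If $s\ge C_0k^2$, also require $\Phi x\perp\mathcal U$.
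> 3. Draw $x$ from Lemma 6 with $v_i=\sqrt{w_i/2}\,b_i$. Set $w_i\leftarrow w_i(1+x_i)$ for $i\in S$.

Define the errors

$$\Gamma=\sum_i(w_i-1)b_ib_i^T,\qquad \zeta=\sum_i(w_i-1)\phi_i .$$

**Lemma 7.** *If $C_0$ is large enough and $s\ge C_0k$, then Algorithm 1 is well defined. Its output is nonnegative, has at most $s$ nonzero entries, and has $\mathbb Ew_i=1$. Moreover, for an absolute constant $C$,*

$$\|\Gamma\|_2\le C\sqrt{k/s}\le\tfrac12,\qquad\sum_i(w_i-1)t_i=0,\qquad \mathbb Ee^{\langle z,\zeta\rangle}\le e^{Ck^2\|z\|^2/s^2}\ \text{ for all }z.\tag{7}$$

*If $s\ge C_0k^2$, then also $\zeta\perp\mathcal U$.*

*Proof.* Suppose that a round begins with $\sum w_i\tau_i\le2k$ and $\|\Gamma\|_2\le1/2$. Both hold initially, by (3).

Each $i\in S$ has $w_i\tau_i\le4k/N$. So $\|\Phi\|_F^2\le m(4k/N)^2$, and at most $m/16$ singular values exceed $16k/N$. There are $3$ other constraints, or at most $3+3k^2$ when $s\ge C_0k^2$. For large $C_0$ they number at most $m/16$, so $\mathrm{codim}\,H\le m/8$. Also $\sum w_ib_ib_i^T\preceq2I$, so the $v_i$ meet the hypotheses of Lemma 6.

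The round preserves $\sum w_i\tau_i$ and $\sum w_it_i$. It removes at least $N/8$ columns and changes $\Gamma$ by $O(\sqrt{k/N})$ in spectral norm.

Let $N_1,N_2,\dots$ be the support sizes at the starts of the rounds. They exceed $s$ and satisfy $N_{j+1}\le\frac78N_j$. So on every run, for each fixed $p>0$,

$$\sum_jN_j^{-p}=O(s^{-p}).\tag{8}$$

Taking $p=1/2$ gives $\|\Gamma\|_2=O(\sqrt{k/s})$ throughout. This is at most $1/2$ for large $C_0$, which completes the induction.

The weights form a nonnegative martingale over a bounded number of rounds, so $\mathbb Ew_i=1$. When $s\ge C_0k^2$, every increment $\Phi x$ of $\zeta$ is orthogonal to $\mathcal U$.

Finally, $\langle z,\Phi x\rangle=\langle\Pi_H\Phi^Tz,x\rangle$ and $\|\Pi_H\Phi^Tz\|\le16k\|z\|/N$. By Lemma 6, the conditional expectation of $e^{\langle z,\Phi x\rangle}$ in round $j$ is at most $e^{C'k^2\|z\|^2/N_j^2}$ for an absolute constant $C'$. Hence

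$$\exp\Big(\langle z,\zeta\rangle-C'k^2\|z\|^2\sum_jN_j^{-2}\Big),$$

with the sum taken over completed rounds, is a supermartingale. Now apply (8) with $p=2$. ∎

### 3.4 Proof of Theorem 2

By Lemma 5, $\mathrm{cost}_w(X)-\mathrm{cost}(X)=\langle z_X,\zeta\rangle$. If $\mathrm{cost}(X)=0$, every column has cost zero and (1) is automatic.

**Fixed projections.** By (7) and a Chernoff bound, for $z\ne0$ and $u>0$,

$$\mathbb P\big[|\langle z,\zeta\rangle|>u\big]\le2\exp\left(-\frac{u^2s^2}{4Ck^2\|z\|^2}\right).\tag{9}$$

Take $u=\epsilon\,\mathrm{cost}(X)$ and $z=z_X$. If $s\ge C_0k^2$, we may replace $z_X$ by its component orthogonal to $\mathcal U$. Part 2 of Lemma 5 gives both bounds in (a).

**All projections.** Since $\sum(w_i-1)t_i=0$, the error equals $\langle G(P-X)G,\Gamma\rangle$. By part 3 of Lemma 5, its magnitude is at most $8\|\Gamma\|_2\,\mathrm{cost}(X)$. This proves (b).

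**Column subset selection.** Let $R=I-\Pi$, so that $w_iRa_i=0$ for all $i$. We have

$$\sum_i w_ia_ia_i^T=M+G\Gamma G\succeq\tfrac12(M-\lambda I).$$

Multiplying by $R$ on both sides gives $RMR\preceq\lambda R$, and so $\|RG\|_2^2\le2\lambda$.

Let $V_k$ contain the top $k$ right singular vectors of $A$, and denote its rows by $y_i^T$. Then

$$RAV_k=-RG\,\Xi,\qquad \Xi=\sum_i(w_i-1)b_iy_i^T.$$

Part 3 of Lemma 6 implies $\mathbb E\,xx^T\preceq2\cdot36^2I$. So the increment of $\Xi$ in round $j$ has conditional mean squared Frobenius norm

$$O\Big(\sum_{i\in S}w_i^2\tau_i\|y_i\|^2\Big)=O\Big(\frac{k}{N_j}\sum_iw_i\|y_i\|^2\Big).$$

These increments are martingale differences. The sum $\sum_iw_i\|y_i\|^2$ is a nonnegative martingale with mean at most $k$, and $N_j$ is known at the start of round $j$. Inside the expectation, we may therefore replace this sum by its final value. Then (8) with $p=1$ gives $\mathbb E\|\Xi\|_F^2=O(k^2/s)$. Hence

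$$\mathbb E\|A-\Pi A_k\|_F^2=T+\mathbb E\|RAV_k\|_F^2\le T+O(\lambda k^2/s)=\big(1+O(k/s)\big)T.\qquad∎$$

The upper bound in Theorem 1 follows by taking $s$ to be a large constant times the minimum in (2). Use (b) if the first term is smallest, and (a) otherwise.

### 3.5 Constrained Low-rank Approximation

**Corollary 8.** *Let $\epsilon,\delta\in(0,1/2]$. Suppose that a fixed family of rank $k$ projections lies in a union of $K$ linear spaces of symmetric matrices, each of dimension at most $D$. For some $s=O(k\sqrt{D+\log K+L}/\epsilon)$, Algorithm 1 satisfies (1) on the entire family with probability at least $1-\delta$.*

*Proof.* The map $X\mapsto z_X$ is affine, so the vectors $z_X$ lie in $K$ subspaces of dimension at most $D+1$. The unit sphere of each has a $1/2$-net of size at most $5^{D+1}$. Apply (9) to all net points. With probability at least $1-\delta$, the projection of $\zeta$ onto each subspace has norm $O(k\sqrt{D+\log K+L}/s)$. Now use $\|z_X\|\le13\,\mathrm{cost}(X)$. ∎

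For projections supported on at most $r$ coordinates, take $K=\binom nr$ and $D=r^2$.

## 4 Lower Bounds

In this section weights may be arbitrary real numbers. We exhibit a matrix and a finitely supported distribution on projections such that every fixed sparse $w$ violates (1) with probability greater than $\delta$. By averaging, any random sparse $w$ then fails on some fixed projection with probability greater than $\delta$.

### 4.1 Anti-concentration

**Lemma 9.** *Let $Z=\sum_i\alpha_i\xi_i$, where the $\xi_i$ are independent uniform signs and at least $h\ge400$ of the coefficients have $|\alpha_i|\ge1$. For every real $y$ and every $\delta\in[0,1/2]$:*

1. *$\mathbb P\big[|Z-y|>\sqrt h/20\big]\ge9/10$.*
2. *$\mathbb P\big[|Z-y|>\frac1{40}\sqrt{h\min\{L,h\}}\big]>\frac32\delta$.*

*Proof.* By conditioning on the other signs, assume that there are exactly $h$ terms.

The Erdős–Littlewood–Offord inequality [Erd45] states that $Z$ falls in any open interval of length $2$ with probability at most $2^{-h}\binom h{\lfloor h/2\rfloor}\le h^{-1/2}$. Thus $\mathbb P[|Z-y|\le u]\le(u+1)/\sqrt h$. This gives part 1, which implies part 2 when $L<3$.

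For $L\ge3$, let $\ell=\min\{h,\lfloor L/3\rfloor\}\ge\min\{h,L\}/6$. By symmetry, assume $y\le0$. Partition the terms into $\ell$ groups, each of size at least $h/(2\ell)$.

The fourth moment of a group's sum is at most three times its squared variance. By Paley–Zygmund and symmetry, the sum is at least $\frac12\sqrt{h/(2\ell)}$ with probability at least $3/32$. This happens in all groups with probability at least

$$(3/32)^\ell>\tfrac32e^{-3\ell}\ge\tfrac32\delta.$$

In that case $Z-y\ge\sqrt{h\ell/8}\ge\sqrt{h\min\{L,h\}/48}$. ∎

### 4.2 Disjoint Stars

**Lemma 10.** *Let $m\ge800$ be even, and suppose*

$$\epsilon\le\frac1{160}\min\left\{\frac{\sqrt{kL}}{km},\ \frac1{\sqrt m}\right\}.$$

*Then more than $km/2$ columns are necessary.*

*Proof.* Take orthonormal vectors $e_a$ and $f_{ab}$, for $a\in[k]$ and $b\in[m]$. The columns of $A$ are $e_a+f_{ab}$. For independent uniform signs $\xi_{ab}$, let $X$ project onto the span of the $k$ orthonormal vectors

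$$\frac1{\sqrt2}\Big(e_a+\frac1{\sqrt m}\sum_b\xi_{ab}f_{ab}\Big).$$

Then

$$\mathrm{cost}_{ab}(X)=\frac32-\frac1{2m}-\frac{\xi_{ab}}{\sqrt m},\qquad \mathrm{cost}(X)\le2km.$$

For fixed $w$, the error is a constant minus $m^{-1/2}\sum(w_{ab}-1)\xi_{ab}$. If $w$ has at most $km/2$ nonzero entries, then at least $h=km/2$ of the coefficients $w_{ab}-1$ equal $-1$. By Lemma 9, with probability greater than $\delta$ the magnitude of the error exceeds

$$\tfrac1{80}\sqrt{k\min\{L,km\}}\ge2km\epsilon\geq\epsilon\,\mathrm{cost}(X).\qquad∎$$

### 4.3 Disjoint Bipartite Graphs

**Lemma 11.** *Let $m$ be a multiple of $4$ with $1600\le m\le k/2$, and suppose*

$$\epsilon\le\frac1{9600}\min\left\{\frac{\sqrt L}{m},\ \frac1{\sqrt m}\right\}.$$

*Then more than $km/160$ columns are necessary.*

*Proof.* In $\mathbb R^{k+1}$, take $q=\lfloor k/(2m)\rfloor\ge k/(4m)$ disjoint blocks of $2m$ coordinates. A block with basis $e_1,\dots,e_m,f_1,\dots,f_m$ contributes the $m^2$ columns $e_a+f_b$.

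Choose a uniform block and independent uniform $x,y\in\{-1,1\}^m$. Let $u$ be the unit vector $(x,y)/\sqrt{2m}$ supported on this block. Set $X=I-uu^T$, which has rank $k$. Columns in other blocks have cost zero, and within the block

$$\mathrm{cost}_{ab}(X)=\frac{1+x_ay_b}{m},\qquad\mathrm{cost}(X)\le2m.$$

Fix $w$ with at most $km/160\le qm^2/40$ nonzero entries. Let $D_{ab}=w_{ab}-1$ on the chosen block. The error is

$$\frac1m\Big(\sum_{a,b}D_{ab}+x^TDy\Big).$$

With probability at least $9/10$, the block retains at most $m^2/4$ columns. We can then choose $m/2$ rows of $D$ that each have at least $m/2$ entries equal to $-1$.

For each such row, part 1 of Lemma 9 gives $|(Dy)_a|\ge\sqrt m/30$ with probability at least $9/10$. By Markov's inequality, with probability at least $4/5$ this holds for at least $m/4$ rows.

Fix such a block and such a $y$, and apply part 2 of Lemma 9 to the signs $x$, with $h=m/4$. With conditional probability greater than $\frac32\delta$, the magnitude of the error exceeds

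$$\frac1m\cdot\frac{\sqrt m}{30}\cdot\frac1{40}\sqrt{\frac m4\min\Big\{L,\frac m4\Big\}}\ \ge\ \frac{\sqrt{\min\{L,m\}}}{4800}\ \ge\ 2m\epsilon.$$

Since $\frac9{10}\cdot\frac45\cdot\frac32>1$, the overall failure probability exceeds $\delta$. ∎

### 4.4 Completing the Proof of Theorem 1

At least $k/2$ columns are always necessary. To see this, take the columns $e_1,\dots,e_k\in\mathbb R^{k+1}$ and the query $I-e_je_j^T$ for uniform $j\in[k]$. The true cost is $1$. A smaller sample reports $0$ with probability greater than $1/2$.

Now define

$$s_1=\min\left\{\frac k{\epsilon^2},\frac{\sqrt{kL}}\epsilon\right\},\qquad s_2=\min\left\{\frac k{\epsilon^2},\frac{k\sqrt L}\epsilon,k^2\right\}.$$

The minimum in (2) is at most $2\max\{s_1,s_2\}$.

For $j\in\{1,2\}$, let $m$ be the largest multiple of $4$ not exceeding $10^{-8}s_j/k$. If $m<1600$, then $s_j=O(k)$ and the bound $k/2$ suffices. Otherwise Lemma 10 applies for $j=1$, and Lemma 11 applies for $j=2$. In either case $\Omega(km)=\Omega(s_j)$ columns are necessary. ∎

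Some definitions of projection-cost preservation let the sketch add a constant that does not depend on $X$ [CEM+15]. Lemmas 10 and 11 hold unchanged in that setting, since Lemma 9 allows an arbitrary shift.

## 5 Application to Streaming

We keep a buffer of $N\ge4k$ weighted columns and compress it whenever it fills. There is no bound on the number of compressions in terms of $N$, so we cannot simply add up their variances.

Instead, each step puts a specified fraction of every stored weight at stake in a fair bet. The variance of the step will depend only on the cost at stake, and this cost can be charged to a potential.

### 5.1 Choosing the Stakes

We need a ridge version of the reweighting lemma of [CLM+15]. This is where we use the monotonicity observed in [CMM17]. We include a proof for completeness.

**Lemma 12.** *For any columns $a_1,\dots,a_N$, there is $\omega\in[0,1]^N$, with at least $N/2$ entries equal to $1$, such that every ridge leverage score of the matrix with columns $\sqrt{\omega_i}a_i$ is at most $\alpha=4k/N$.*

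*Proof.* Let $M_\omega$ and $\lambda_\omega$ denote $M$ and $\lambda$ for the reweighted matrix. Both are continuous and nondecreasing in each $\omega_i$. For $\rho>0$, maximize $\sum\omega_i$ over the nonempty compact set of $\omega\in[0,1]^N$ satisfying

$$\omega_ia_ia_i^T\preceq\alpha\big(M_\omega+(\lambda_\omega+\rho)I\big)\quad\text{for all }i.\tag{10}$$

Increasing $\omega_i$ cannot violate the constraint of another column. So at a maximizer, each $i$ with $\omega_i<1$ has

$$\omega_ia_i^T\big(M_\omega+(\lambda_\omega+\rho)I\big)^{-1}a_i=\alpha.$$

By (3), the left sides sum to at most $2k$. Hence there are at most $N/2$ such indices.

Take a limit point of these maximizers as $\rho\to0$. It has at least $N/2$ entries equal to $1$. It also satisfies (10) with $\rho=0$, which bounds every score by $\alpha$. ∎

> **Algorithm 2.** Store each arriving column with weight $1$. While $N$ columns are stored:
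>
> 1. Apply Lemma 12 to the columns $\sqrt{w_i}a_i$ to obtain $\omega$.
> 2. Compute the features $\phi_i$ of Section 3.1 for the matrix with columns $\sqrt{\omega_iw_i}\,a_i$.
> 3. Draw signs $x$ by applying Theorem 4 to the vectors $(\phi_i/\alpha,\ e_i)/\sqrt2$, where $e_i$ is the $i$th standard basis vector.
> 4. Set $w_i\leftarrow w_i(1+\omega_ix_i)$ and discard columns of weight zero.

The vectors in step 3 have norm at most $1$. So, conditioned on the past, for all $z$ and $y$,

$$\mathbb E\exp\Big(\sum_ix_i\big(\langle z,\phi_i\rangle+y_i\big)\Big)\le\exp\big(40\alpha^2\|z\|^2+40\|y\|^2\big).\tag{11}$$

In particular, each $x_i$ has mean zero. A column with $\omega_i=1$ is discarded with probability $1/2$, so the loop ends almost surely. Only the buffer is kept between steps, and the workspace of a step does not depend on $d$.

### 5.2 Bounding the Accumulated Error

**Lemma 13.** *There is an absolute constant $c_1>0$ such that, for every fixed stream, rank $k$ projection $X$ and $\epsilon\in(0,1]$, the output of Algorithm 2 violates (1) with probability at most*

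$$2\exp\left(-\frac{c_1}{\ln N}\min\left\{\epsilon^2\Big(\frac Nk\Big)^2,\ \epsilon\Big(\frac Nk\Big)^{3/2}\right\}\right).$$

*Proof.* The case of zero cost is trivial, so normalize $\mathrm{cost}(X)=1$ over the whole stream. Give weight $1$ to columns that have not yet arrived and weight $0$ to discarded columns. Let

$$u_i=w_i\,\mathrm{cost}_i(X),\qquad U=\sum_{i=1}^du_i.$$

Then $U$ starts at $1$, ends at $\mathrm{cost}_w(X)$, and changes only in step 4. Define the potential

$$\Psi=\sum_{i=1}^df(u_i),\qquad f(u)=\Big(u+\frac1N\Big)\ln(1+Nu)-u.$$

We have $f'(u)=\ln(1+Nu)$ and $0\le f(u)\le u\ln(1+Nu)$. The second derivative $f''(u)=1/(u+1/N)$ is convex. Put $\Lambda=\ln(1+4N)$ and $\gamma=13\alpha=52k/N$.

**One step.** Consider a step that starts with $U\le2$. For stored columns let $h_i=\omega_iu_i$, and let $h=\sum h_i$. Apply Lemma 5 to the matrix in step 2. It gives $h_i=\langle z_X,\phi_i\rangle$ and $\|z_X\|\le13h$. Hence $h_i\le\gamma h$ and $\sum h_i^2\le\gamma h^2$.

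The step changes $U$ by $\sum x_ih_i$. It changes $\Psi$ by $\sum d_i+\sum x_iy_i$, where

$$d_i=\frac{f(u_i+h_i)+f(u_i-h_i)}2-f(u_i),\qquad y_i=\frac{f(u_i+h_i)-f(u_i-h_i)}2.$$

Convexity of $f''$ gives $d_i\ge\frac12h_i^2f''(u_i)$. The quantities $u_i+1/N$ sum to at most $3$ over the $N$ stored columns, so Cauchy–Schwarz gives

$$\sum_i d_i\ge h^2/6.$$

Since $u_i+h_i\le4$, we also have $0\le y_i\le\Lambda h_i$, and thus $\|y\|^2\le\Lambda^2\gamma h^2$.

Let $\theta$ be real and $\beta\geq0$. By (11), the changes $\Delta U$ and $\Delta\Psi$ satisfy, conditioned on the past,

$$\ln\mathbb E\,e^{\theta\Delta U-\beta\Delta\Psi}\le h^2\Big(-\frac\beta6+40\theta^2\gamma^2+40\beta^2\Lambda^2\gamma\Big).$$

Set $\beta=480\theta^2\gamma^2$. The right side is then nonpositive whenever $|\theta|\le1/(480\Lambda\gamma^{3/2})$.

**The whole stream.** Stop the process the first time that $|U-1|>\epsilon$, or at the end of the stream. For $\theta$ in the range above, the stopped process $e^{\theta(U-1)-\beta\Psi}$ is a nonnegative supermartingale with initial value at most $1$.

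A step at most doubles $U$. So at the stopping time $U\le4$ and $\Psi\le4\Lambda$. Take $\theta>0$ and apply optional stopping with both $\theta$ and $-\theta$. The failure probability is at most

$$2\exp\big(-\theta\epsilon+1920\,\theta^2\gamma^2\Lambda\big).$$

Choose

$$\theta=\min\left\{\frac{\epsilon}{3840\gamma^2\Lambda},\ \frac1{480\Lambda\gamma^{3/2}}\right\}.$$

The bound is then at most $2e^{-\theta\epsilon/2}$, which has the claimed form. ∎

*Proof of Theorem 3.* By Lemma 13, it suffices for $N/k$ to exceed a large constant times

$$\frac{\sqrt{L\ln N}}{\epsilon}+\Big(\frac{L\ln N}{\epsilon}\Big)^{2/3}.$$

Since $L\le\epsilon^{-2}$, we have $(L/\epsilon)^{2/3}\le\sqrt L/\epsilon\le\epsilon^{-2}$. So a large constant times $\frac{k\sqrt L}\epsilon\ln^{2/3}\frac k\epsilon$ is a valid choice of $N$. ∎

When also $\sqrt L/\epsilon\le k$, Theorem 1 shows that this buffer is within a factor $O(\log^{2/3}(k/\epsilon))$ of the smallest possible output in the worst case. We do not know whether that factor can be removed, or whether the third term of (2) can be attained in one pass.
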